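# The Bayesian Estimator of the Mallows Model Is PP-Complete, and Two Votes Suffice for Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of the voting rule that selects the alternatives most likely to be top-ranked in the ground truth of the Mallows model. Azari Soufiani, Parkes and Xia proved that this Bayesian estimator is $\mathsf P_{||}^{\mathsf{NP}}$-hard, using a number of votes that grows with the number of alternatives, and left its exact complexity open. We show that for every fixed rational dispersion it is $\mathsf{PP}$-complete, even with exactly three votes. We also show that it is $\#\mathsf P$-hard under Turing reductions with exactly two votes, where the Kemeny rule is easy. So for every fixed number of votes greater than one, the estimator lies outside the polynomial hierarchy unless the hierarchy collapses.

## 1 Introduction

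Suppose that votes are noisy copies of an unknown ranking, as in the Mallows model [11], and that we want to identify the best alternative. We can take the top of a most likely ranking, which gives the Kemeny rule. Or we can follow Young [18] and take the alternative that is most likely to be on top. Azari Soufiani, Parkes and Xia [1] derived the second rule as a Bayesian estimator, denoted $f_B^1$.

Kemeny winner determination is $\mathsf P_{||}^{\mathsf{NP}}$-complete [9]. Theorem 3 of [1] transfers the hardness to $f_B^1$ by copying the profile until the most likely rankings carry almost all of the posterior. That paper leaves open whether $f_B^1$ is also $\mathsf P_{||}^{\mathsf{NP}}$-complete, and its reduction says nothing about small groups of voters. This raises the question: *How hard is the Bayesian estimator, and how many votes does it take to make it hard?*

We answer both parts. The estimator is $\mathsf{PP}$-complete, so it is strictly harder than the Kemeny rule unless the polynomial hierarchy collapses. Hardness starts at two votes, which is optimal. Table 1 summarizes the results.

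| Number of votes | Kemeny winners | $f_B^1$, previously | $f_B^1$, this paper |
|---|---|---|---|
| $1$ | $\mathsf P$ | $\mathsf P$ | $\mathsf P$ |
| $2$ | $\mathsf P$ | | $\mathsf{PP}$-complete (Turing) |
| $4$ | $\mathsf P_{\Vert}^{\mathsf{NP}}$-complete [10] | | $\mathsf{PP}$-complete (Turing) |
| $3$, or any fixed $n\ge5$ | $\mathsf P_{\Vert}^{\mathsf{NP}}$-complete [10] | | $\mathsf{PP}$-complete (many-one) |
| unbounded | $\mathsf P_{\Vert}^{\mathsf{NP}}$-complete [9] | $\mathsf P_{\Vert}^{\mathsf{NP}}$-hard [1] | $\mathsf{PP}$-complete (many-one) |

*Table 1: Complexity of choosing winners, for any fixed rational dispersion.*

**Related work.** Procaccia, Reddi and Shah [14] proved NP-hardness of choosing the most probable best alternatives. Xia [17] developed the axiomatic side of Bayesian estimators. We are not aware of a lower bound for $f_B^1$ stronger than that of [1].

Dwork et al. [5] proved that Kemeny aggregation is NP-hard for four votes. Peters [13] and Madarasi [10] recently proved this for three votes, and Madarasi classified the winner problem and the Mallows maximum likelihood problem for every fixed number of votes. Our three-vote reduction uses Peters's vertex gadget and edge alternatives, with padding in the manner of Madarasi. Their reductions treat the cost among edge alternatives as a negligible error. In the posterior, this error multiplies the weights of optimal solutions by uncontrolled factors. Our contribution there is to give all solutions exactly the same weight and to bound the weight of everything else.

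With two votes, the normalizing constant of the posterior is a soft version of the number of linear extensions of a two-dimensional poset. Counting linear extensions is $\#\mathsf P$-complete [3], also in dimension two [4]. That is the limit of zero dispersion, and it does not give hardness at a fixed positive dispersion. We use a different reduction, from planar Eulerian orientations [8]. It relies on polynomial interpolation [16] and on the familiar encoding of Eulerian orientations as perfect matchings [12].

## 2 Preliminaries

A profile $P$ consists of $n$ linear orders, the *votes*, over $m$ alternatives. The *margin* of $a$ over $c$ is the number of votes preferring $a$ minus the number preferring $c$. If it is positive, $a$ *beats* $c$. Let $\mathrm{Kendall}(P,W)$ be the total number of pairwise disagreements between the votes and a ranking $W$.

Fix a dispersion $0<\varphi<1$. Under the Mallows model with uniform prior, the posterior probability of $W$ is proportional to $\varphi^{\mathrm{Kendall}(P,W)}$. Let $\pi_P(c)$ be the posterior probability that $c$ is on top. A *decision* is a nonempty set $d$ of alternatives, and its Bayesian risk is
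$$R_B(P,d)=1-\frac1{|d|}\sum_{c\in d}\pi_P(c).$$
The *winners* are the alternatives that maximize $\pi_P$.

**Definition 1** ([1]). BETTER BAYESIAN DECISION asks, given $P,d_1,d_2$, whether $R_B(P,d_1)\le R_B(P,d_2)$. OPTIMAL BAYESIAN DECISION asks, given $P$ and $d$, whether $d$ minimizes $R_B(P,\cdot)$.

The class $\mathsf{PP}$ [7] consists of the problems that can be written as an inequality between two $\#\mathsf P$ functions. It contains $\mathsf P_{||}^{\mathsf{NP}}$ [2] and is closed under polynomial-time truth-table reductions [6]. The class $\mathsf P^{\mathsf{PP}}=\mathsf P^{\#\mathsf P}$ contains the polynomial hierarchy [15].

Say that a pair ranked against its majority *costs* its margin. Then $\mathrm{Kendall}(P,W)$ is a constant plus the total cost of $W$.

A *block* is a set of alternatives that are consecutive, and identically ordered, in every vote. Given disjoint blocks, we call the remaining alternatives *free*. The *word* of a ranking is obtained by replacing each member of a block by a *letter* naming that block. Its *skeleton* is obtained by deleting the free alternatives.

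The cost of the pairs that do not lie in a common block depends only on the word $\omega$. We denote it by $H(\omega)$ and call $\varphi^{H(\omega)}$ the *weight* of $\omega$. Under the posterior, the word and the internal orders of the blocks are independent, and the probability of a word is proportional to its weight.

Write $[k]_\psi=1+\psi+\dots+\psi^{k-1}$ and $[k]_\psi!=[1]_\psi\cdots[k]_\psi$. Constants in $O(\cdot)$ may depend on $\varphi$.

**Lemma 1.** *Fix an order of $b$ blocks, and let $\mathrm{inv}(\omega)$ count the pairs of letters that a skeleton $\omega$ puts in the opposite order. For $0<\psi<1$, whatever the block sizes, $\sum_\omega\psi^{\mathrm{inv}(\omega)}\le e^{2b/(1-\psi)}$.*

**Proof:** By MacMahon's formula the sum is a $\psi$-multinomial coefficient, so it is at most $\prod_{j\ge1}(1-\psi^j)^{-b}$. Since $1-\psi^k\ge k\psi^{k-1}(1-\psi)$,
$$-\sum_j\ln(1-\psi^j)=\sum_k\frac{\psi^k}{k(1-\psi^k)}\le\frac{2}{1-\psi}.\qquad\square$$

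## 3 Complexity of the Bayesian Estimator

**Theorem 1.** *For every rational $0<\varphi<1$, BETTER BAYESIAN DECISION and OPTIMAL BAYESIAN DECISION are $\mathsf{PP}$-complete. If the number $n$ of votes is fixed, both problems are*

- *in $\mathsf P$ for $n=1$;*
- *$\mathsf{PP}$-complete under Turing reductions for every $n\ge2$;*
- *$\mathsf{PP}$-complete under many-one reductions for $n=3$ and for every $n\ge5$.*

**Proof: Membership.** Let $\varphi=u/v$, and let $S(c)$ be the sum of $u^{\mathrm{Kendall}(P,W)}v^{nm^2-\mathrm{Kendall}(P,W)}$ over the rankings $W$ with top $c$. This is a $\#\mathsf P$ function proportional to $\pi_P(c)$. The first problem asks whether
$$|d_2|\sum_{c\in d_1}S(c)\ge|d_1|\sum_{c\in d_2}S(c),$$
so it is in $\mathsf{PP}$. A decision is optimal if and only if it is at least as good as every singleton, so the second problem is in $\mathsf{PP}$ by [6]. For $n=1$, the $i$-th alternative of the vote has $\pi_P=\varphi^{i-1}/[m]_\varphi$.

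**Hardness.** Theorems 2 and 3 below treat $n=3$ and $n=2$. Doubling every vote has the same effect as squaring $\varphi$, which gives many-one hardness for $n=6$. Adding a vote together with its reverse leaves the posterior unchanged, which takes us from $n$ to $n+2$. $\square$

In particular, if either problem is in $\mathsf P_{||}^{\mathsf{NP}}$, even for two votes, then the polynomial hierarchy collapses to $\mathsf P^{\mathsf{NP}}$.

## 4 Hardness for Three Votes

**Theorem 2.** *For every real $0<\varphi<1$, both problems are $\mathsf{PP}$-hard under many-one reductions for profiles of three votes.*

**Proof:** We reduce from the following $\mathsf{PP}$-complete problem. A circuit of AND and NOT gates with $k\ge1$ inputs accepts $N_1$ assignments and rejects $N_0$. Is $N_1>N_0$? We may assume $N_1\ne N_0$. Indeed, with two more inputs we can change the number of accepted assignments to the odd number $2N_1+2^k-1$, which preserves the answer.

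**The graph.** Take a variable for each input and each AND gate, and one more variable $z$, which will be false. Create a vertex for each literal. A constraint $(\alpha,\beta,\gamma)$ requires that three literal vertices do not all have the same value. We impose:

- $(y,y,\bar y)$ for each variable $y$;
- $(\bar\alpha,\bar\beta,w)$, $(\alpha,\bar w,z)$ and $(\beta,\bar w,z)$ for each gate $w=\alpha\wedge\beta$.

The solutions with $z=0$ are exactly the computations of the circuit.

For each constraint, list six ordered triples: the three cyclic rotations of $(\alpha,\beta,\gamma)$ and the three of $(\bar\alpha,\bar\beta,\bar\gamma)$. For each triple create a new triangle, and join its first, second and third vertex to the corresponding literals. These joining edges are called *wires*. The vertices $y$ and $\bar y$ have equal degree.

Number the vertices $1,\dots,\nu$. The literals come first, the output literal is vertex $1$, and the vertices of each triangle are consecutive and in order. An edge is *cut* by $x\in\{0,1\}^\nu$ if its ends have different values. Call $x$ *valid* if all wires are cut, no triangle is constant, and $x_z=0$. There are $N_1$ valid vectors with $x_1=1$ and $N_0$ with $x_1=0$. Under a valid vector, the six triangles of any constraint show each of the six nonconstant patterns once.

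**The profile.** Each vertex $i$ has a *gadget* of six blocks $A_i,\dots,F_i$, and four padding blocks. All $b=10\nu$ blocks have the same size $M$, a multiple of $4$ chosen later. The orders within a gadget are those of [13].

- Vote 1 lists, for $i=1,\dots,\nu$, the blocks $A_iE_iF_iB_iC_iD_i$ and then the padding of $i$.
- Vote 2 lists, for $i=1,\dots,\nu$, the blocks $C_iD_iE_iA_iB_iF_i$ and then the padding of $i$.
- Vote 3 lists, for $i=\nu,\dots,1$, the padding of $i$ in reverse and then $B_iD_iF_iA_iC_iE_i$.

Each edge $e=(i,j)$ with $i<j$ has two free alternatives $\ell_e,r_e$, inserted as follows.

- In vote 1, gadget $i$ becomes $A_i\,\ell_e\,E_iF_iB_i\,r_e\,C_iD_i$.
- In vote 2, gadget $j$ becomes $C_jD_j\,r_e\,E_jA_jB_j\,\ell_e\,F_j$.
- In vote 3, the adjacent pair $\ell_er_e$ has exactly $5(i+j)-7$ blocks below it. This point halves the blocks lying between gadgets $i$ and $j$.

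Edges that use the same gap are ordered lexicographically in votes 1 and 2, and in the reverse order in vote 3.

One more free alternative, the *pin*, comes directly after $A_z$ in vote 1, directly after gadget $z$ in vote 2, and directly before gadget $z$ in vote 3. Let $p$ be the number of free alternatives.

**Optimal orders of the blocks.** All margins between blocks are $\pm1$. Within a gadget the majority follows the alphabetical order, except that $D$ beats $A$, $E$ beats $B$, and $F$ beats $C$. Peters [13, Section 4.2] shows that every order of this six-element tournament has at least three backward arcs, and that exactly two orders have three:
$$ABCDEF\quad(\text{state }0),\qquad DAEBFC\quad(\text{state }1).$$
On all other pairs of blocks the majority agrees with vote 1. So the optimal orders of the blocks are the orders $\sigma_x$, for $x\in\{0,1\}^\nu$, obtained from vote 1 by putting each gadget $i$ in state $x_i$. The *ideal skeleton* of $x$ lists the blocks contiguously in the order $\sigma_x$. It costs $3\nu M^2$.

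**Optimal gaps.** Let $e=(i,j)$. All margins between a block and $\ell_e$ or $r_e$ are $\pm1$. Blocks before gadget $i$ beat them, and blocks after gadget $j$ lose to them. Vote 1 decides the comparisons with gadget $i$, vote 2 those with gadget $j$, and vote 3 those with the $2h$ blocks in between. Table 2 gives the cost against an end gadget in each of its seven gaps.

| | Beaten by | State 0 | State 1 |
|---|---|---|---|
| $\ell_e$ in gadget $i$ | $A$ | 1, **0**, 1, 2, 3, 4, 5 | **1**, 2, **1**, 2, 3, 4, 5 |
| $\ell_e$ in gadget $j$ | $A,B,C,D,E$ | 5, 4, 3, 2, 1, **0**, 1 | 5, 4, 3, 2, **1**, 2, **1** |
| $r_e$ in gadget $i$ | $A,B,E,F$ | 4, 3, **2**, 3, 4, 3, **2** | 4, 5, 4, 3, 2, **1**, 2 |
| $r_e$ in gadget $j$ | $C,D$ | **2**, 3, 4, 3, **2**, 3, 4 | 2, **1**, 2, 3, 4, 5, 4 |

*Table 2: Insertion costs in units of $M$, with minima in bold (cf. [13]).*

At either end, the cost against all other blocks is $(h+5)M$ for $\ell_e$ and $(h+2)M$ for $r_e$. No gap outside the two end gadgets is optimal. To see this, move away from an end gadget, outwards or towards the midpoint. The cost rises by $M$ per block, except inside a gadget containing the midpoint. There it falls by at most $3M$, after having risen by at least $4M$.

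So $\ell_e$ and $r_e$ together cost at least $(2h+8)M$ against the blocks if $e$ is cut, and $(2h+9)M$ otherwise, and both bounds are attained. If $e$ is cut, each has a unique optimal gap, with $\ell_e$ at the end in state $0$ and $r_e$ at the end in state $1$. The pin behaves as in the first row of Table 2. Its optimal gaps lie in gadget $z$, and its least cost is $x_zM$.

Let $\Phi(x)$ be the sum of the least costs of all free alternatives against the ideal skeleton of $x$. Every triangle has one or three uncut edges. Hence $\Phi$ takes its minimum $\Phi^*$ exactly at the valid vectors, and $\Phi(x)\ge\Phi^*+M$ otherwise. Put $H^*=3\nu M^2+\Phi^*$.

**Good words.** Let $x$ be valid, and let $g$ assign an optimal gap to every free alternative. None of these gaps is at an extreme end of the skeleton. Insert the free alternatives into their gaps, and cut the word in the middle of every block. The piece around each of the $b-1$ inner gaps is called a *junction*.

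Let $G(x,g)$ be the set of words obtained by permuting each junction arbitrarily, and let $G(x)=\bigcup_gG(x,g)$. Words in these sets are *good*. The sets $G(x,g)$ are disjoint: the skeleton determines $x$, and two optimal gaps of one alternative are never adjacent.

**Lemma 2.** *All sets $G(x)$ with $x$ valid have the same total weight $\Gamma$, and $\Gamma\ge\varphi^{H^*+3p^2}$.*

**Proof:** The lower bound comes from a single unpermuted word.

By optimality, in each junction the left block beats the right block and the free alternatives, and the free alternatives beat the right block. All these margins are $1$. Summing over the permutations of a junction therefore gives a factor $J(Y)$ that depends only on $M$ and on the margins within its set $Y$ of free alternatives. The weight of $G(x,g)$ is
$$\varphi^{H^*}J(\emptyset)^{b-1}\prod_{\text{junctions}}\frac{J(Y)}{J(\emptyset)}\ \prod\varphi^{\text{cost of the pair}},$$
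where the last product is over pairs of free alternatives in different junctions. We sort the factors into three groups. Because of the padding, no junction belongs to two gadgets.

*Literals.* To a literal $y$ assign the junctions of its gadget and the pairs of alternatives that both come from wires at $y$. Count the pin as coming from such a wire if $y=z$. On alternatives from two different wires at $y$, votes 2 and 3 cancel and vote 1 decides. So for $y\ne z$ the product of these factors depends only on $x_y$ and the degree of $y$. The combined factor of $y$ and $\bar y$ is therefore independent of $x$. This also holds for $z$ and $\bar z$, whose states are fixed.

*Triangles.* To a triangle $T=\{t,t+1,t+2\}$ assign the junctions of its gadgets. Also assign the pairs with one member from an edge of $T$ and the other from an edge of $T$ or a wire ending in $T$. Such a wire $(i,j)$ has $i<t$ and $i+j\le2t+1$. It therefore precedes the edges of $T$ in vote 1 and follows them in vote 3, so vote 2 decides. All margins involved are thus the same for every triangle.

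The only choices in $g$ concern triangle edges. Summing over the choices for $T$ gives a factor that depends only on the pattern $(x_t,x_{t+1},x_{t+2})$. The six triangles of a constraint show each pattern once, so their combined factor is independent of $x$.

*Remaining pairs.* These come from two vertex-disjoint edges, or from the pin and an edge not at $z$. The members of such a pair lie in different gadgets, and their margin does not change if $\ell_e$ is exchanged with $r_e$. Every wire has exactly one alternative at each end. The alternatives of a triangle stay within its three consecutive gadgets, and these contain no end of the other edge. So the total cost of these pairs is independent of $x$ and $g$. $\square$

**Other words.** The next lemma is a quantitative form of the random-representative argument in [13].

**Lemma 3.** *For every skeleton $\omega$ there is an $x$ such that $\omega$ costs at least $3\nu M^2+\iota/b^3$, where $\iota$ is its number of inversions with respect to $\sigma_x$.*

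**Proof:** Write the cost as $(3\nu+\delta)M^2$. Pick one letter of each block, independently and uniformly, and let $\tau$ be the resulting order of the blocks. Its expected number of backward arcs is $3\nu+\delta$, so it is non-optimal with probability at most $\delta$.

Take an independent copy $\tau'$, and pass from $\tau$ to $\tau'$ by replacing one representative at a time. This gives $b+1$ orders with the same distribution, and consecutive ones differ by moving at most one block. Distinct optimal orders never differ in this way, because the two states disagree on the disjoint pairs $AD$, $BE$, $CF$. So with probability at least $1-(b+1)\delta$, the order $\tau'$ is optimal and equals $\tau$.

By averaging, some $x$ satisfies $\Pr(\tau\ne\sigma_x)\le(b+1)\delta$. Hence $\iota/M^2\le\binom b2(b+1)\delta\le b^3\delta$. $\square$

**Lemma 4.** *For a suitable $M$ polynomial in $b$ and $p$, the words that are not good have total weight less than $(1-\varphi^3)\Gamma$.*

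**Proof:** Given a word, take $x$ and $\iota$ from Lemma 3. Number the letters of each block in order of occurrence, so that the skeleton is a permutation of the ideal skeleton with $\iota$ inversions.

Consider a free alternative preceded by $t$ letters. Suppose $s$ of these letters are not among the first $t$ of the ideal skeleton. Then $s$ other letters have crossed in the opposite direction, so $\iota\ge s^2$. The cost of this alternative against the blocks therefore differs by at most $2\sqrt\iota$ from its cost at position $t$ of the ideal skeleton.

Let $\Delta\ge0$ be the sum of these ideal costs minus $\Phi^*$. Then
$$H-H^*\ \ge\ \frac{\iota}{b^3}-2p\sqrt\iota+\Delta\ \ge\ \frac{\iota}{2b^3}-2p^2b^3+\Delta .$$

Suppose $\iota<M/2$ and $\Delta<M/4$. Then $x$ is valid, and every free alternative is within $M/4$ positions of an optimal gap. Also, every letter is displaced by less than $M/2$, so no letter crosses the middle of another block. Hence the word is good.

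Every word that is not good therefore satisfies
$$H-H^*\ge\frac{\iota}{4b^3}+\frac{M}{8b^3}-2p^2b^3 .$$
Sum over $x$, over skeletons, and over the insertions of the free alternatives. Lemma 1 with $\psi=\varphi^{1/(4b^3)}$ bounds the total weight by
$$\varphi^{H^*}\,2^\nu\,e^{O(b^4)}\,(bM+p)^p\,\varphi^{M/(8b^3)-2p^2b^3}.$$
For a large enough polynomial $M$, this is less than $(1-\varphi^3)\varphi^{H^*+3p^2}$. $\square$

**The winner.** A word in $G(x)$ starts with $A_1$ if $x_1=0$, and with $D_1$ if $x_1=1$. Let $a_0$ and $a_1$ be the first members of $A_1$ and $D_1$. The first member of a block is the most likely one to lead the block, and does so with probability $\theta=1/[M]_{\varphi^3}>1-\varphi^3$.

Up to a common normalization, Lemmas 2 and 4 give
$$\theta N_s\Gamma\le\pi_P(a_s)<\theta(N_s+1)\Gamma\qquad(s=0,1),$$
while $\pi_P(c)<\theta\Gamma$ for every $c$ outside $A_1\cup D_1$. So $a_1$ is the unique winner if $N_1>N_0$, and $a_0$ is the unique winner if $N_1<N_0$. We ask whether $\{a_1\}$ is at least as good as $\{a_0\}$, or whether $\{a_1\}$ is optimal. $\square$

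## 5 Hardness for Two Votes

Let $q=\varphi^2$, write $[k]=[k]_q$, and let $|P|$ denote the number of alternatives of $P$. In a two-vote profile, $a$ *dominates* $c$ if both votes prefer $a$ to $c$. Two alternatives are *incomparable* if neither dominates the other. A ranking *violates* a domination if it reverses it.

The posterior probability of $W$ is $q^{\mathrm{viol}(W)}/Z(P)$, where $\mathrm{viol}(W)$ counts violations and $Z(P)=\sum_Wq^{\mathrm{viol}(W)}$. If $a$ dominates $c$, then exchanging them improves every ranking with top $c$, so $\pi_P(a)>\pi_P(c)$. For an undominated $a$,
$$\pi_P(a)=Z(P-a)/Z(P).\tag{1}$$

**Theorem 3.** *For every rational $0<\varphi<1$, both problems are $\#\mathsf P$-hard under Turing reductions for profiles of two votes.*

The theorem follows from the two theorems below, because OPTIMAL BAYESIAN DECISION can be solved with $m$ queries to BETTER BAYESIAN DECISION.

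### 5.1 The normalizing constant

**Definition 2.** A *chord system* consists of an even number $\mu$ of intervals, called chords, whose endpoints are the distinct points $1,\dots,2\mu$. Each chord $I$ is *upper* or *lower* and has a label $t_I\in\{0,1,2\}$. Two chords *cross* if they overlap and neither contains the other. Chords on the same side must not cross.

A pair of chords has weight $t_I-t_J$ if they cross and $I$ starts first, and weight $0$ if they do not cross. The *value* of the system is the sum, over all partitions of the chords into pairs, of the product of the weights.

**Theorem 4.** *For every rational $0<\varphi<1$, computing $Z(P)$ for two-vote profiles is $\#\mathsf P$-hard.*

**Proof:** We first show that the value of a chord system is hard to compute, and then recover it from $Z$.

**Lemma 5.** *Computing the value of a chord system is $\#\mathsf P$-hard.*

**Proof:** Counting Eulerian orientations of planar $4$-regular graphs is $\#\mathsf P$-hard [8, Theorem 3.7]. We may assume that the graph is connected and embedded in the plane, with $\nu$ vertices. Recording the head of each edge identifies an Eulerian orientation with a set of half-edges that contains two at every vertex and one from every edge.

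Draw a parallel copy of each edge of a spanning tree, and take a thin disk around these copies. The disk contains all vertices, and each half-edge leaves it exactly once. List the half-edges in order along its boundary. Their partition by vertices is noncrossing, because it is drawn inside the disk. Their partition by edges is noncrossing, because it is drawn outside.

In this order, give each half-edge $h$ a short stretch of the line and four chords: $U_h$ (upper, label $0$), $\alpha_h$ (lower, label $2$), $\beta_h$ (upper, label $1$), and $D_h$ (lower, label $0$). The stretch contains six endpoints, in the order
$$\alpha_h\text{ opens},\quad U_h\text{ closes},\quad\beta_h\text{ opens},\quad\alpha_h\text{ closes},\quad D_h\text{ closes},\quad\beta_h\text{ closes}.$$

For each vertex, open its four chords $U_h$, nested, just before the stretch of its first half-edge. Enclose these four endpoints in two nested lower *vertex chords* with label $1$. For each edge, open its two chords $D_h$, nested, just before the stretch of its first half-edge. Enclose these two endpoints in one upper *edge chord* with label $1$. If a vertex and an edge have the same first half-edge, put the two groups side by side.

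Since the two partitions are noncrossing, this is a chord system, with $20\nu$ chords. A crossing between $U_h$ and $D_{h'}$ has weight $0$. The only nonzero weights lie along the paths
$$\text{vertex chord}\ \overset{1}{\text{---}}\ U_h\ \overset{-2}{\text{---}}\ \alpha_h\ \overset{1}{\text{---}}\ \beta_h\ \overset{-1}{\text{---}}\ D_h\ \overset{1}{\text{---}}\ \text{edge chord}.$$

In a pairing of nonzero weight, each half-edge does one of two things. It uses one vertex chord and its edge chord, with weight $1$, or it uses neither, with weight $2$. The half-edges of the first kind form an Eulerian orientation. There are $2\nu$ of the second kind, and the two chords of each vertex can be exchanged. So the value is $2^{3\nu}$ times the number of Eulerian orientations. $\square$

**The profile.** Take a chord system, an integer $L$, and positive integers $k=(k_1,\dots,k_{2\mu-1})$. Both votes rank blocks $B_0\succ\dots\succ B_{2\mu}$, where $|B_0|=|B_{2\mu}|=L$ and $|B_s|=2L+k_s+1$ otherwise. Point $s$ is the gap between $B_{s-1}$ and $B_s$.

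A chord $I$ with endpoints $l<r$ gives a free alternative $a_I$. If $I$ is upper, $a_I$ sits at $l$ in vote 1 and at $r$ in vote 2. If $I$ is lower, the votes are exchanged. Identify $I$ with $\{l,\dots,r-1\}$, the indices of the blocks incomparable with $a_I$.

Overlapping chords are nested or on opposite sides, so their alternatives are incomparable. For two disjoint chords, the alternative of the left one dominates that of the right one. Finally,
$$Z(P)=\prod_s[\,|B_s|\,]!\ \cdot\sum_{\text{words }\omega}q^{\mathrm{viol}(\omega)}.$$

**Good words.** In the sorted skeleton, call the $2L$ positions around point $s$ its *window*. Call the remaining $k_s+1$ positions of $B_s$ its *core*. A window owns the $2L+1$ insertion slots within it and at its ends. The core of $B_s$ owns its $k_s$ interior slots.

A word is *good* if two conditions hold:

- its skeleton arises from the sorted one by permuting letters within windows;
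- each $a_I$ lies in window $l$, in window $r$, or between them.

A word that is not good has more than $L$ violations. Indeed, either some letter has crossed a point and left that point's window, or some $a_I$ lies beyond window $l$ or window $r$. For such a word, $q^{\mathrm{viol}}\le\varphi^L\varphi^{\mathrm{inv}}$, where $\mathrm{inv}$ counts the inversions of the skeleton. By Lemma 1, these words have total weight at most
$$\varphi^Le^{O(\mu)}|P|^\mu.\tag{2}$$

In a good word every violation lies within a single window. Let $S$ be the set of chords whose alternatives lie in cores. The good words have total weight
$$\sum_SA_S\,Q_S(k),$$
where $A_S$ is the total weight of the arrangements of the windows with the remaining alternatives, and $Q_S(k)$ counts the allowed insertions of $S$ into the cores. The numbers $A_S$ do not depend on $k$. When $S$ contains all chords, $A_S$ equals the known number
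$$A=\bigl([2L]!/([L]!)^2\bigr)^{2\mu}\ge1.$$

There are $k_s(k_s+1)\cdots(k_s+j-1)$ ways to insert $j$ alternatives into core $s$. This equals the sum of $k_s^{\#\text{cycles}}$ over their permutations. Writing $k(X)=\sum_{s\in X}k_s$, we obtain
$$Q_S(k)=\sum_{\sigma\in\mathrm{Sym}(S)}\ \prod_{\text{cycles }C\text{ of }\sigma}k\Bigl(\bigcap_{I\in C}I\Bigr).\tag{3}$$
So $F(k)=A^{-1}\sum_SA_SQ_S(k)$ is a polynomial of degree at most $\mu$. One evaluation of $Z$ gives its value at $k$, with error at most (2).

**Interpolation.** Let $t(s)$ be the label of the chord with endpoint $s$, and put $\kappa_s=t(s+1)-t(s)\in[-2,2]$. By telescoping, $\kappa(I)=0$ for every chord, and $\kappa(I\cap J)$ is the weight of the pair $\{I,J\}$.

Substitute $k=K\kappa$ in (3). Permutations with a fixed point contribute zero. A term of degree $\mu/2$ in $K$ therefore arises only when $S$ contains all chords and every cycle has length two. Hence the coefficient of $K^{\mu/2}$ in $F(K\kappa)$ is the value of the chord system.

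The vector $K\kappa$ has negative entries, so we evaluate $F(\lambda\mathbf 1+K\kappa)$ for the integers $0\le K\le\mu$ and $2\mu<\lambda\le3\mu+1$. At these points $1\le k_s\le5\mu+1$. By Lagrange interpolation, the coefficient of $\lambda^0K^{\mu/2}$ is a linear combination of these values. The coefficients of the combination are efficiently computable, independent of $L$, and at most $2^{\mathrm{poly}(\mu)}$ in absolute value.

For a large enough $L=\mathrm{poly}(\mu)$, the bound (2) makes the total error less than $1/2$. Rounding gives the value. $\square$

### 5.2 From winners to the normalizing constant

**Theorem 5.** *For every rational $0<\varphi<1$, the number $Z(P)$ can be computed in polynomial time with an oracle for OPTIMAL BAYESIAN DECISION on two votes.*

**Proof:** Define the *score* $s(P)=|P|\max_c\pi_P(c)$, which lies in $[1,|P|]$. Given two-vote profiles $P$ and $B$ on disjoint sets, rank $P$ above $B$ in vote 1 and $B$ above $P$ in vote 2. The posterior interleaves the two parts uniformly. So an alternative $c$ of $P$ is on top with probability $|P|\pi_P(c)/(|P|+|B|)$, and likewise for $B$. Some winner lies in $P$ if and only if $s(P)\ge s(B)$.

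The oracle can thus compare scores. We now construct profiles whose scores are prescribed to exponential precision.

**Lemma 6.** *There is a constant $c_0$ with the following property. Given an integer $p\ge c_0$ and a rational $\tau$ with $c_0p^2\le\tau\le2^p$, one can construct a two-vote profile $B$ with $|s(B)-\tau|\le2^{-p}$, in time polynomial in $\tau$ and its bit length.*

**Proof:** Let $L$ be a sufficiently large constant multiple of $p$. Start with a block of $L$ alternatives, and an alternative $o$ that is first in vote 1 and last in vote 2. For the current profile $B$, put $m=|B|$ and
$$\rho=1/\pi_B(o)=Z(B)/Z(B-o)\le m.$$
Initially $\rho=m=L+1$. We add alternatives by three kinds of steps.

- An *isolated* step puts the new alternative last in vote 1 and first in vote 2. It multiplies $\rho$ by $(m+1)/m$.
- A *bottom* step puts it last in both votes. It multiplies $\rho$ by $[m+1]/[m]$, which increases $\rho$ by at most $mq^L$.
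- A *top* step puts it directly below $o$ in vote 1 and first in vote 2. We claim that it increases $\rho$ by $1$, with error at most $m^2q^L$.

**The top step.** Consider a ranking of $B$ with $t$ alternatives above $o$. The insertions of the new alternative have total relative weight $[m]+q^t$. Meanwhile $Z(B-o)$ is multiplied by $[m]$. So $\rho$ increases by
$$\frac1{[m]}\sum_{t=0}^{m-1}f(t)\,q^t,$$
where $f(t)$ is the expectation, under the posterior of $B-o$, of $q$ raised to the number of alternatives dominated by $o$ among the first $t$.

The alternatives dominated by $o$ are those added by bottom steps. When such an alternative is added, it precedes $j$ or more older alternatives of $B-o$ with probability at most $q^j$. Later steps do not change this probability, because each new alternative has the same relation to all existing alternatives of $B-o$. There are at least $L$ older alternatives, so $0\le1-f(t)\le mq^{L-t}$. This proves the claim.

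Define a nominal value $\hat\rho$, initially $L+1$. The three steps respectively multiply it by $(m+1)/m$, leave it unchanged, and add $1$ to it. Isolated steps magnify earlier errors by a total factor of at most $m$, so $|\rho-\hat\rho|\le m^4q^L$ throughout.

**The last step.** We will finish with a top step, applied at some size $N$, that changes $\rho$ to $\rho'$. The last alternative dominates everything except $o$. By (1), it is on top with probability $\rho/([N]\rho')$. This exceeds $\pi(o)=1/\rho'$, because $\rho>L>1/(1-q)$. So the final score is
$$(N+1)(1-q)\frac{\hat\rho}{\hat\rho+1}+O(N^5q^L),\tag{4}$$
where $\hat\rho$ is the nominal value before that step.

Choose $N$ so that $\delta=(N+1)(1-q)-\tau$ lies in $[2,3)$. Then $\tau<N=O(2^p)$. The main term of (4) equals $\tau$ when $\hat\rho$ equals $\rho^*=\tau/\delta$, and $\tau/3<\rho^*\le\tau/2$. It remains to reach size $N$ with $\hat\rho$ very close to $\rho^*$.

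**The fractional part.** Let $r_1<\dots<r_k$ be the primes in $(L,2L]$. For large $L$, their product $R$ is at least $2^L$ by the prime number theorem. For $j=1,\dots,k$, perform the following:

1. Make $\Delta_j$ top steps, for some $0\le\Delta_j<r_j$.
2. Make bottom steps until the size $m$ is a multiple of $r_j$.
3. Make $m/r_j$ isolated steps. Together they multiply $\hat\rho$ by $1+1/r_j$.

Since $\prod_j(1+1/r_j)\le e$, the resulting size is $m_1=O(L^2)$. The nominal value is now
$$(L+1)\gamma_1+\sum_j\Delta_j\gamma_j\ \le\ m_1,\qquad\text{where }\gamma_j=\prod_{i\ge j}\Bigl(1+\frac1{r_i}\Bigr).$$

The integer $R\gamma_j=\prod_{i<j}r_i\prod_{i\ge j}(r_i+1)$ is divisible by $r_1,\dots,r_{j-1}$. It is not divisible by $r_j$, because each $r_i+1$ is even and at most $2L$. We can therefore choose $\Delta_1,\Delta_2,\dots$ in turn to give $R\hat\rho$ any desired residues modulo $r_1,r_2,\dots$. Choose them so that $R\hat\rho\equiv\lfloor R\rho^*\rfloor\pmod R$.

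**The integer part.** For large $c_0$ we have $m_1+1\le\rho^*\le N-m_1$. A suitable number of top steps, followed by bottom steps, then reaches size $N$ with $\hat\rho=\lfloor R\rho^*\rfloor/R$. By (4), the final score differs from $\tau$ by $O(N2^{-L}+N^5q^L)$. This is at most $2^{-p}$ by the choice of $L$. $\square$

**Computing $Z$.** Let $P$ have $m$ alternatives, and let $p$ be a large polynomial in $m$. Add alternatives one at a time at the bottom of both votes, until there are $m'=\lceil c_0p^2m/(1-q)\rceil$. The added alternatives are dominated, so by (1) the new profile $P'$ has score
$$s(P')=m'\,\frac{[m]}{[m']}\,\max_c\pi_P(c)\ \in\ [c_0p^2,\,m'].$$

Binary search against the profiles of Lemma 6 finds this score within $O(2^{-p})$. It thus finds $\max_c\pi_P(c)$ with relative error $O(2^{-p})$.

Use the oracle to find a winner $a$ of $P$. It is undominated, so $Z(P)=Z(P-a)/\pi_P(a)$ by (1). Recursing on $P-a$ gives $Z(P)$ with relative error $O(m2^{-p})$. If $q=u/v$, then $v^{m^2}Z(P)$ is an integer no larger than $v^{m^2}m!$. So a polynomial $p$ determines $Z(P)$ exactly. $\square$

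## 6 Conclusions

The Bayesian estimator of the Mallows model is $\mathsf{PP}$-complete, and every fixed number of votes greater than one already gives the full power of counting. Two questions remain. For two and four votes we proved completeness only under Turing reductions, and we do not know whether many-one reductions suffice. Also, the two-vote reduction compares exponentially close probabilities, so it leaves open whether a nearly optimal alternative can be found efficiently from two votes.
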